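# Switching Ensembles of Gaussian Processes When Nothing Switches

Claude

*Autonomous unpublished manuscript*

**Abstract**—The incremental ensemble Gaussian process (IE-GP) of Lu, Karanikolas and Giannakis combines $M$ random feature (RF) experts by Bayes' rule. Its switching variant (SIE-GP) lets the active expert jump to each other expert with a small probability $\varepsilon$ per slot. This paper determines what SIE-GP computes on data that never switch. Let $\log M/\log(1/\varepsilon)\to\alpha\in(0,1)$, so that the total prior switching probability vanishes. For conditionally independent experts with convex losses, the ranked weights converge to the Poisson–Dirichlet law with parameter $\alpha$. The loss per slot converges to that of the order-$\alpha$ power mean of the experts' likelihoods. RF-based regression with Gaussian kernels is shown to reduce to this model in high dimension. In steady state, SIE-GP then removes exactly the fraction $\alpha$ of the squared error caused by the randomness of the features, whereas IE-GP removes none.

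**Index Terms**—Gaussian processes, random features, fixed share, misspecification, Poisson–Dirichlet distribution

## 1 Introduction

Gaussian processes (GPs) become suitable for streaming data once the kernel is replaced by finitely many random features (RFs) [2]. The price is an error that no amount of data removes, since two learners with the same kernel and different features converge to different functions. The incremental ensemble (IE-) GP of Lu, Karanikolas and Giannakis [1] runs $M$ such learners and weights them by Bayes' rule. On independent and identically distributed (i.i.d.) data the weights settle on one expert, so the ensemble retains the error of a single draw.

For functions that change over time, [1] also proposes a switching (S) IE-GP, whose active expert follows a Markov chain. The analysis there bounds how much SIE-GP can lose. The regression experiments omit it because the data do not switch. This raises a question: *what does SIE-GP compute when nothing switches?*

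One might expect the same predictor as IE-GP, up to the small switching probability. For RF experts this is false. They are nearly tied on average but disagree on individual samples, so the lead keeps changing hands and several experts share the weight at any time. If $\varepsilon$ is the probability of each individual transition, the resulting mean-square error (MSE) is asymptotically

$$\text{MSE of the average over all RF draws}\;+\;\Big(1-\frac{\log M}{\log(1/\varepsilon)}\Big)\times\text{variance of one draw}.$$

For instance, $\varepsilon=M^{-2}$ removes half of the RF variance, although the prior expects only one switch per $M$ slots.

### 1.1 Related works

**Tracking and misspecification.** The meta-learner of SIE-GP is the fixed-share algorithm [3]. Switching can beat Bayesian averaging when the best model changes with the sample size [4]. The effect studied here persists after every expert has converged. Static Bayesian weights concentrate on the best wrong model [5], which motivates stacking [6]. That a Bayesian mixture can beat all of its wrong components is called hypercompression in [7].

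**RF ensembles.** High-dimensional RF predictors are known to behave like Gaussian variables [8], including jointly across an ensemble [9]. Lemma 2 below is an instance of this principle, proved here for the sine and cosine features of [1].

**Products of random matrices.** The SIE-GP likelihood is a product of random $M\times M$ matrices. For $M=2$ it is the partition function of the random field Ising chain. Its small-$\varepsilon$ growth rate is known sharply for unequal experts [10], [11] and for tied experts [12], [13]. With infinitely many states arranged on a lattice, the growth rate is of order $1/\log(1/\varepsilon)$, with an implicit constant [14]. All-to-all mixing appears in physics as random growth with redistribution [15], [16].

**Poisson–Dirichlet weights.** These arise in the random energy model [17], [18], and in polymers on the complete graph with heavy-tailed edge weights [19]. The closest result is that of Ruzmaikina and Aizenman [20]. For infinitely many particles with independent increments and no mixing, they show that the quasi-stationary states are mixtures of Poisson processes with exponential intensity. Their theorem leaves the exponent free. Theorem 1 shows that fixed share converges to one such state from any initial weights, and identifies which one. To my knowledge, this convergence and the resulting loss formula have not been proved before. The last step of the proof follows the extreme-value argument for the random energy model.

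### 1.2 Contributions

- **c1)** For conditionally independent experts, the limiting law of the SIE-GP weights is determined. It holds after any burn-in much longer than $\log M$ slots.
- **c2)** The limiting loss per slot and the frequency of inferred switches are obtained with exact constants.
- **c3)** For GP regression with learning RF experts in high dimension, closed forms are derived for the steady-state loss, the MSE, and the selected kernel.

**Notation.** A term $o_P(r)$ tends to zero in probability after division by $r$. "W.h.p." means with probability tending to one. Positive constants $c$ and $C$ may change from line to line.

## 2 Preliminaries and background

### 2.1 RF-based GP experts

Expert $m$ draws frequencies $\mathbf v_1,\dots,\mathbf v_n$ from the spectral density of its kernel, where $n=n_{\rm RF}$. Its feature vector $\boldsymbol\phi^m(\mathbf x)$ collects $n^{-1/2}\sin(\mathbf v_i^\top\mathbf x)$ and $n^{-1/2}\cos(\mathbf v_i^\top\mathbf x)$. For regression, the expert performs Bayesian linear regression on these features, with a Gaussian prior and noise variance $\sigma_n^2$ [1, Sec. 3.1]. At slot $t$ it issues a Gaussian predictive density with mean $\hat y_t^m$. Its loss $l_t^m$ is the negative logarithm of that density at $y_t$.

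### 2.2 The switching meta-learner

The hidden index $i_t$ moves to each other expert with probability $\varepsilon$. Put $q:=M\varepsilon<1$ and $\Gamma:=\log(1/\varepsilon)$. The recursions of [1, Sec. 5.1] read

$$w^m_{t|t-1}=(1-q)\,w^m_{t-1|t-1}+\varepsilon,\qquad w^m_{t|t}=w^m_{t|t-1}\,e^{\ell_t-l_t^m},\tag{1}$$

where $\ell_t:=-\log\sum_m w^m_{t|t-1}e^{-l^m_t}$ is the ensemble loss. The point prediction is $\hat y_t=\sum_m w^m_{t|t-1}\hat y^m_t$. IE-GP is the case $\varepsilon=0$.

### 2.3 The Poisson–Dirichlet law

For $\alpha\in(0,1)$, take a Poisson process on $(0,\infty)$ whose mean number of points above $x$ is $x^{-\alpha}$. Rank its points and divide them by their sum. The resulting sequence $(\pi_k)$ has law ${\rm PD}(\alpha)$, and $\mathbb E\sum_k\pi_k^2=1-\alpha$ [21].

## 3 SIE-GP with conditionally independent experts

This section considers experts that share a datum and differ through independent Gaussian fluctuations. Sec. 4 will derive this structure from RF regression.

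- **(as1)** The experts form a fixed number $J$ of equally large groups, one per kernel. For $m$ in group $j$, the loss is $l_t^m=\mathcal L_j(g_t^m;z_t)$. The $z_t$ are i.i.d., and the $g_t^m$ are i.i.d. standard Gaussian and independent of them.
- **(as2)** Each $\mathcal L_j$ is bounded below and square integrable. It is convex in $g$, and nonconstant in $g$ with positive probability over $z$.

Define the *power-mean loss*

$$P_j(a):=-\frac1a\,\mathbb E_z\log\mathbb E_g\,e^{-a\mathcal L_j(g;z)},\qquad P_j(0):=\mathbb E\,\mathcal L_j .\tag{2}$$

It is strictly decreasing in $a$. The value $P_j(0)$ is the loss of one expert, and $P_j(1)$ is the loss of the uniform mixture of infinitely many experts of group $j$.

- **(as3)** As $M\to\infty$, $\log M/\Gamma\to\alpha\in(0,1)$. A single group, denoted by $*$, minimizes $P_j(\alpha)$.

The initial weights may be arbitrary, provided they are independent of the subsequent losses.

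The role of $\alpha$ can be guessed as follows. An expert with weight $\varepsilon$ reaches the lead with probability roughly $\varepsilon^a$, where $a$ depends on how well the ensemble predicts. In equilibrium about one of the $M$ experts should succeed, which suggests $M\varepsilon^a\approx1$. The rigorous argument starts from the next lemma.

**Lemma 1.** *Under (as1)–(as3), there is $c_0>0$ such that, with $K:=\lfloor c_0\Gamma\rfloor$ and for any $t=t_M$ with $t/\Gamma\to\infty$,*

$$\log\sum_m (w^m_{t|t})^\alpha=o_P(\Gamma),\qquad \sum_{\tau=t-K+1}^{t}\ell_\tau\le KP_*(\alpha)+o_P(\Gamma).\tag{3}$$

**Proof:** See Sec. 6.1.

**Theorem 1.** *Under (as1)–(as3), the following hold for any $t=t_M$ with $t/\Gamma\to\infty$.*

*(a) The total weight outside group $*$ tends to zero in probability. The ranked weights $w^m_{t|t}$ converge in law to ${\rm PD}(\alpha)$, in the space of summable sequences.*

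*(b) The average loss $t^{-1}\sum_{\tau\le t}\ell_\tau$ converges to $P_*(\alpha)$ in $L^1$.*

*(c) The posterior mean number $\bar n_t$ of switches in $(i_0,\dots,i_t)$ satisfies*

$$\frac{\bar n_t\log M}{t}\to-\alpha^2P_*'(\alpha)>0\quad\text{in probability}.$$

**Proof:** See Sec. 6.2.

Since $P_*(\alpha)<\min_jP_j(0)$, SIE-GP has a smaller mean loss than every expert, by a constant per slot. It also infers one switch per $\Theta(\log M)$ slots on stationary data, although its prior switching rate is a negative power of $M$.

**Remark 1.** The regret analysis in [1] takes $q$ of order $1/T$ over a horizon $T$. With $M=T^r$ experts, Theorem 1 applies with $\alpha=r/(1+r)$.

## 4 Steady state of RF-based GP regression

The experts will now be those of Sec. 2.1, each learning from the entire stream.

- **(as4)** The data are i.i.d., with $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I_d)$ and $y=h(u)+e$. Here $u:=\boldsymbol\beta^\top\mathbf x$ for a unit vector $\boldsymbol\beta$, and $e$ is independent zero-mean Gaussian noise of fixed variance. The function $h$ is fixed, has polynomial growth, and satisfies $h_1:=\mathbb E[uh(u)]\neq0$.
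- **(as5)** The experts form $J$ equally large groups and draw their frequencies independently. Expert $m$ in group $j$ has a Gaussian kernel with lengthscale $\lambda_m$. As $d\to\infty$, $d/\lambda_m^2\to\gamma_j\in(0,\infty)$ and $n/d\to\psi\in(0,\infty)$.

Let $f^m$ be the $L^2$ projection of $h(\boldsymbol\beta^\top\mathbf x)$ on the features of expert $m$. Let $\rho_j$ be the unique root in $(0,\min\{1,\psi\})$ of

$$(1-\rho)(\psi-\rho)=\rho\,\Big(\frac{\sinh\gamma_j}{\gamma_j}-1\Big).\tag{4}$$

With $h_0:=\mathbb E\,h(u)$, define

$$\bar f_j:=h_0+\rho_jh_1u,\qquad s_j^2:=\rho_j(1-\rho_j)h_1^2,\qquad R_j:=\mathbb E(y-\bar f_j)^2 .$$

**Lemma 2.** *Under (as4)–(as5), fix $M$ and let $d\to\infty$. Given the frequencies, the law of $(u,e,f^1(\mathbf x),\dots,f^M(\mathbf x))$ converges in probability, weakly and with second moments, to the law of*

$$\big(u,\ e,\ (\bar f_{j(m)}+s_{j(m)}g^m)_{m\le M}\big).$$

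*Here $j(m)$ is the group of $m$, and the $g^m$ are i.i.d. standard Gaussian and independent of $(u,e)$.*

**Proof:** See Sec. 6.3.

Thus $R_j$ is the MSE of the average over all RF draws, and $s_j^2$ is the variance of one draw. The limiting losses satisfy (as1)–(as2) with $z=(u,e)$ and

$$\mathcal L_j(g;z)=\tfrac12\log(2\pi\sigma_n^2)+\frac{(y-\bar f_j-s_jg)^2}{2\sigma_n^2}.$$

A Gaussian integral turns (2) into

$$P_j(a)=\tfrac12\log(2\pi\sigma_n^2)+\frac1{2a}\log\Big(1+\frac{as_j^2}{\sigma_n^2}\Big)+\frac{R_j}{2(\sigma_n^2+as_j^2)}.\tag{5}$$

**Theorem 2.** *Assume (as3)–(as5), with $P_j$ given by (5). Take first $T\to\infty$ (almost surely), then $d\to\infty$ (in probability), and then $M\to\infty$. For SIE-GP,*

$$\frac1T\sum_{t\le T}\ell_t\to P_*(\alpha),\qquad \frac1T\sum_{t\le T}(y_t-\hat y_t)^2\to R_*+(1-\alpha)\,s_*^2,\tag{6}$$

*and the empirical distribution of the ranked weights converges to ${\rm PD}(\alpha)$. For IE-GP, the two limits in (6) are instead $\min_jP_j(0)$ and $\min_j(R_j+s_j^2)$.*

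**Proof:** See Sec. 6.4.

A uniform average of $k$ draws has MSE $R_*+s_*^2/k$. In terms of MSE, SIE-GP therefore acts like an average of $1/(1-\alpha)$ experts.

**Remark 2.** The switching probability can change which kernel is selected. IE-GP selects the largest $\rho_j$, because $R_j+s_j^2={\rm Var}(y)-\rho_jh_1^2$. If the true noise variance is much larger than $\sigma_n^2$, the last term of (5) dominates, and SIE-GP selects the largest $s_j^2$. This is the kernel whose $\rho_j$ is closest to $1/2$. SIE-GP always improves on the loss of IE-GP in these limits, and it improves the MSE whenever both select the same kernel.

## 5 Conclusions

On stationary data, the switching mechanism of SIE-GP partially averages over RF draws. The single number $\alpha=\lim\log M/\log(1/\varepsilon)$ gives the parameter of the weight distribution, the order of the power mean attained, and the share of RF variance removed.

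The results are asymptotic, and no convergence rates are claimed. Theorem 1 allows $M$, $\varepsilon$ and the horizon to vary together. Theorem 2 takes its limits in the stated order, so it does not cover learning experts under the tuning $q\propto1/T$.

## 6 Proofs

In Secs. 6.1–6.2, a common constant is added to all losses so that $\mathcal L_j\ge0$. This leaves the weights unchanged. Put

$$\Lambda_j(a):=-aP_j(a),\qquad \Lambda:=\Lambda_*,\qquad \mu:=-P_*(\alpha)\le0,\qquad S^m_{s,\tau}:=-\sum_{s<i\le\tau}l^m_i\le0 .$$

By (as2), each $\Lambda_j$ is finite, continuously differentiable and strictly convex on $(0,\infty)$, with $\Lambda_j(0+)=0$. Define the function $I$ by $I(\Lambda'(a))=a\Lambda'(a)-\Lambda(a)$, and let $\xi_*:=\Lambda'(\alpha)$. Then $I$ is continuously differentiable near $\xi_*$, with

$$I(\xi_*)=\alpha(\xi_*-\mu)>0,\qquad I'(\xi_*)=\alpha.\tag{7}$$

For $m$ in group $*$, the law of large numbers gives $L^{-1}\log\mathbb E[e^{aS^m_{0,L}}\mid z]\to\Lambda(a)$ almost surely for all $a>0$. By the one-sided large deviation theorem [22], convergence to such a differentiable and strictly convex limit implies

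$$L^{-1}\log\Pr(S^m_{0,L}\ge L\xi\mid z)\to-I(\xi)\quad\text{for }\xi\text{ near }\xi_* .\tag{8}$$

Finally, set $c_0:=(1-\alpha)/(2+2|\mu|)$. Since $q=e^{-(1-\alpha+o(1))\Gamma}$, for large $M$

$$Kq\le e^{\mu K-c\Gamma}.\tag{9}$$

### 6.1 Proof of Lemma 1

Fix $\eta>0$, and let $A$ be a large constant to be chosen in Step 3. Shift time so that $t$ becomes $N:=\lfloor A\Gamma\rfloor$. Define

$$Z_\tau:=\exp\Big(-\sum_{i=1}^\tau\ell_i\Big),\qquad U_\tau^m:=Z_\tau w^m_{\tau|\tau},\qquad H_\tau:=\max_{0\le s\le\tau}Z_se^{-\mu s}.$$

Then $Z_\tau$ is nonincreasing and $H_\tau\ge1$. Unrolling (1) gives

$$U^m_\tau=(1-q)^{\tau}U_0^m\,e^{S^m_{0,\tau}}+\varepsilon\sum_{s=0}^{\tau-1}(1-q)^{\tau-s-1}Z_s\,e^{S^m_{s,\tau}}.\tag{10}$$

The proof bounds the late values of $Z_\tau e^{-\mu\tau}$ from both sides in terms of its maximum over an initial period.

*Step 1: moment bounds.* Fix $a>0$. By the law of large numbers, for $m$ in group $j$ and uniformly over $0\le s<\tau\le N$,

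$$\log\mathbb E[e^{aS^m_{s,\tau}}\mid z]=(\tau-s)\Lambda_j(a)+o_P(\Gamma).$$

Markov's inequality and a union bound over the at most $N^2$ intervals yield, again uniformly,

$$\log\sum_m e^{aS^m_{s,\tau}}\le\alpha\Gamma+(\tau-s)\max_j\Lambda_j(a)+o_P(\Gamma).\tag{11}$$

Taking $a=\alpha$ gives

$$\varepsilon\Big(\sum_me^{\alpha S^m_{s,\tau}}\Big)^{1/\alpha}\le e^{\mu(\tau-s)+o_P(\Gamma)}.\tag{12}$$

Next take $a=\alpha/2$, for which $\max_j\Lambda_j(a)/a<\mu$. Recall that $(\sum_m x_m^a)^{1/a}$ is nonincreasing in $a$. Hence there is a constant $A_0\ge c_0$, independent of $A$, such that w.h.p.

$$\Big(\sum_me^{\alpha S^m_{0,\tau}}\Big)^{1/\alpha}\le e^{\mu\tau}\quad\text{for }N_0:=\lceil A_0\Gamma\rceil\le\tau\le N.\tag{13}$$

By the same monotonicity, (12) and (13) remain true with $\alpha$ replaced by $1$ on their left-hand sides.

*Step 2: upper bound.* Sum (10) over $m$ for $\tau\in[N_0,N]$. Bound the first term by (13), and the terms with $s\le\tau-K$ by (12). The terms with $s>\tau-K$ total at most $KqZ_{\tau-K}$, which is controlled by (9). It follows that

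$$Z_\tau e^{-\mu\tau}\le1+\big(Ne^{o_P(\Gamma)}+1\big)H_{\tau-K}\le e^{o_P(\Gamma)}H_{\tau-K}.$$

Since $N/K$ is bounded, iteration gives $H_N\le e^{o_P(\Gamma)}H_{N_0}$.

Now raise (10) to the power $\alpha$, use $(\sum_i x_i)^\alpha\le\sum_i x_i^\alpha$, and sum over $m$. By (12) and (13), for all $\tau\in[N_0,N]$,

$$\log Z_\tau-\mu\tau+\frac1\alpha\log\sum_m(w^m_{\tau|\tau})^\alpha\le\log H_{N_0}+o_P(\Gamma).\tag{14}$$

*Step 3: lower bound.* Put $b_*:=\alpha/I(\xi_*)$. For $b$ near $b_*$, let $\xi(b)$ solve $I(\xi)=\alpha/b$, and define

$$\varphi(b):=b\,(\xi(b)-\mu)-1 .$$

By (7), $\varphi(b_*)=0$ and $\varphi'(b_*)=\xi_*-\mu-1/b_*=0$.

Consider a deterministic interval $(s,\tau]$ of length $L=(b+o(1))\Gamma$, and take $\xi$ slightly below $\xi(b)$. Given $z$, the events $\{S^m_{s,\tau}\ge L\xi\}$ for $m$ in group $*$ are independent. By (8), their probabilities sum to $e^{(\alpha-bI(\xi))\Gamma+o_P(\Gamma)}$, which diverges. So one of them occurs w.h.p. Keeping only the corresponding term of (10), and letting $\xi\uparrow\xi(b)$, gives

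$$\log(Z_\tau/Z_s)-\mu L\ge\varphi(b)\Gamma-o_P(\Gamma).\tag{15}$$

For fixed $r\in[0,A_0+1]$, cut $(\lfloor r\Gamma\rfloor,N]$ into $k:=\lfloor(A-r)/b_*\rfloor$ intervals whose lengths differ by at most one. These have $b=b_*+O(1/k)$. Since $\varphi$ and $\varphi'$ vanish at $b_*$, we have $k\varphi(b)\to0$ as $A\to\infty$, uniformly in $r$. Choose $A>A_0+c_0+1$ so large that $k\varphi(b)\ge-\eta$. Summing (15) over the $k$ intervals gives

$$\log Z_N-\mu N\ge\log Z_s-\mu s-\eta\Gamma-o_P(\Gamma),\qquad s=\lfloor r\Gamma\rfloor .$$

Apply this for the finitely many $r\in[0,A_0+1]$ that are multiples of $\eta/(1+|\mu|)$. Because $Z_s$ is nonincreasing, rounding $s$ down to this grid lowers $\log Z_s-\mu s$ by at most $\eta\Gamma+O(1)$. Therefore

$$\log Z_N-\mu N\ge\log H_{N_0}-2\eta\Gamma-o_P(\Gamma).\tag{16}$$

*Step 4: conclusion.* Note that $\sum_m(w^m_{\tau|\tau})^\alpha\ge1$. Comparing (16) with (14) at $\tau=N$ and at $\tau=N-K$ gives the two claims of (3), each up to an error of at most $2\eta\Gamma$. The claims do not involve $A$, and $\eta$ is arbitrary. This proves Lemma 1. ∎

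### 6.2 Proof of Theorem 1

**Part (a).** Shift time so that $t-K$ becomes $0$, and use the notation of Sec. 6.1. Put

$$w^m:=w^m_{0|0},\qquad X_m:=w^me^{S^m_{0,K}},\qquad B:=\sum_mX_m .$$

By (10), $\sum_m|U^m_K-(1-q)^KX_m|\le Kq$. Lemma 1, applied at slots $t-K$ and $t$, and (9) then give

$$\sum_m(w^m)^\alpha\le e^{o_P(\Gamma)},\qquad B\ge e^{\mu K-o_P(\Gamma)},\qquad \sum_m\Big|w^m_{K|K}-\frac{X_m}{B}\Big|=o_P(1).\tag{17}$$

Let $\mathcal F$ be generated by $(w^m)_m$ and $z_1,\dots,z_K$. Given $\mathcal F$, the $X_m$ are independent.

*Step 1: discarding experts.* For $\eta>0$, call $m$ *regular* if it belongs to group $*$ and

$$|\log w^m-(\mu-\xi_*)K|\le\eta K.$$

The remaining experts fall into three classes.

- For experts outside group $*$, take $a=\alpha$. Then $\Lambda_j(\alpha)<\alpha\mu$ by (as3).
- For experts in group $*$ with too small a weight, take $a=\alpha+\delta$. Then $(w^m)^a\le(w^m)^\alpha e^{\delta(\mu-\xi_*-\eta)K}$.
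- For experts in group $*$ with too large a weight, take $a=\alpha-\delta$. Then $(w^m)^a\le(w^m)^\alpha e^{-\delta(\mu-\xi_*+\eta)K}$.

Since $\Lambda(\alpha\pm\delta)=\alpha\mu\pm\delta\xi_*+o(\delta)$, a small fixed $\delta>0$ and (17) give, for each class,

$$\sum_{m\in\text{class}}\mathbb E[X_m^a\mid\mathcal F]\le e^{(a\mu-c)K+o_P(\Gamma)} .$$

As $a<1$, subadditivity and Markov's inequality show that the $X_m$ of each class sum to at most $e^{(\mu-c)K}$ w.h.p. By (17), this is $o_P(B)$.

This holds for every fixed $\eta$, and hence for $\eta=\eta_M\to0$ sufficiently slowly. Choose such a sequence with $\eta\Gamma\to\infty$. Take it slow enough that the $o_P(\Gamma)$ terms in (17), and in $\log\mathbb E[e^{\alpha S^m_{0,K}}\mid\mathcal F]=\alpha\mu K+o_P(\Gamma)$ for group $*$, are $o_P(\eta\Gamma)$.

*Step 2: the local tail exponent.* For $m$ in group $*$, let $F(x):=\Pr(S^m_{0,K}\ge x\mid\mathcal F)$. By (as2), $S^m_{0,K}$ is a concave function of $\mathbf g=(g_1^m,\dots,g_K^m)$, so the set $\{(\mathbf g,x):S^m_{0,K}\ge x\}$ is convex. Marginals of log-concave functions are log-concave [23]. Hence $\log F$ is concave.

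For fixed small $\delta$, consider the chords of $\log F$ over $K[\xi_*-2\delta,\xi_*-\delta]$ and $K[\xi_*+\delta,\xi_*+2\delta]$. By concavity, their slopes enclose every chord slope between these two intervals. By (7) and (8), both slopes tend to $-\alpha$ as $M\to\infty$ and then $\delta\to0$. Consequently, all chord slopes of $\log F$ within $K[\xi_*-2\eta,\xi_*+2\eta]$ equal $-\alpha+o_P(1)$, uniformly. Also, $F\le e^{-cK}$ on that interval w.h.p., because $I(\xi_*)>0$.

Let

$$\Psi(\omega):=\sum_{m\text{ regular}}\Pr(X_m\ge e^\omega\mid\mathcal F)=\sum_{m\text{ regular}}F(\omega-\log w^m).$$

For $\omega$ and $\omega'$ within $\eta K$ of $\mu K$, every summand is at most $e^{-cK}$, and

$$\Psi(\omega')=\Psi(\omega)\,e^{-(\alpha+o_P(1))(\omega'-\omega)}.\tag{18}$$

Concavity also shows that, w.h.p., $\Psi(\omega')\le\Psi(\omega)e^{\frac{1+\alpha}2(\omega-\omega')}$ for such $\omega$ and *all* $\omega'\le\omega$. Therefore

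$$\sum_{m\text{ regular}}\mathbb E\big[X_m\mathbf 1\{X_m<e^\omega\}\mid\mathcal F\big]\le\int_{-\infty}^\omega e^{\omega'}\Psi(\omega')\,d\omega'\le\frac{2}{1-\alpha}\,e^\omega\Psi(\omega).\tag{19}$$

*Step 3: locating the leaders.* Markov's inequality with exponent $\alpha$ gives $\Psi(\mu K+\eta K/2)=o_P(1)$.

We claim that $\Psi(\omega)>1$ w.h.p. at $\omega=\mu K-\eta K/2$. Suppose that $\Psi(\omega)\le1$ and that the estimates of Step 2 hold. With conditional probability at least $e^{-2}$, no regular $X_m$ reaches $e^\omega$. By (19), the terms below $e^\omega$ sum to more than $Ce^\omega$ with conditional probability at most $e^{-2}/2$, for a large constant $C$. So the regular terms sum to at most $Ce^\omega$ with conditional probability at least $e^{-2}/2$. By (17) and Step 1, the unconditional probability of this event tends to zero. The claim follows.

W.h.p., there is thus an $\mathcal F$-measurable $\omega_0$ within $\eta K/2$ of $\mu K$ such that $\Psi(\omega_0)=1$.

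*Step 4: the Poisson limit.* By (18), $\Psi(\omega_0+\log x)\to x^{-\alpha}$ in probability for every $x>0$. Given $\mathcal F$, the points $X_me^{-\omega_0}$ with $m$ regular are independent, and each exceeds $x$ with uniformly vanishing probability. The Poisson limit theorem for rare independent events shows that they converge to the process of Sec. 2.3.

By (19), the points below $x$ have conditional expected sum at most $Cx^{1-\alpha}+o_P(1)$, which is negligible as $x\downarrow0$. The ranked points therefore converge as summable sequences. Normalizing, and using Step 1 and (17), proves (a).

The argument also gives $\log B=\omega_0+O_P(1)$. In the original time indices, this means

$$\frac1K\sum_{\tau=t-K+1}^t\ell_\tau\to P_*(\alpha)\quad\text{in probability}.\tag{20}$$

**Part (b).** Jensen's inequality gives $0\le\ell_\tau\le\sum_mw^m_{\tau|\tau-1}l^m_\tau$. The weights are independent of the current losses, so $\mathbb E\,\ell_\tau^2\le\max_j\mathbb E\,\mathcal L_j^2$. Hence (20) holds in $L^1$.

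It does so for every sequence of end points much larger than $\Gamma$, and thus uniformly over end points beyond $\sqrt{t\Gamma}$. Cover $(0,t]$, except for its first $O(\sqrt{t\Gamma})=o(t)$ slots, by disjoint blocks of length $K$ with such end points. Averaging over the blocks proves (b).

**Part (c).** Let $n_t$ be the number of switches in a path. The prior probability of the path is

$$w_{0|0}^{i_0}\,\varepsilon^{n_t}\big(1-(M-1)\varepsilon\big)^{t-n_t}.$$

For small fixed $\theta\ne0$, replace $\varepsilon$ by $\varepsilon'=\varepsilon e^{\theta\Gamma}$, and let $\ell'_\tau$ be the resulting ensemble losses. Then (as3) holds with $\alpha/(1-\theta)$ and the same group $*$. Since both $M\varepsilon$ and $M\varepsilon'$ vanish, Jensen's inequality under the posterior and part (b) give

$$\theta\Gamma\bar n_t\le\log\mathbb E_{\rm post}\,e^{\theta\Gamma n_t}=\sum_{\tau\le t}(\ell_\tau-\ell'_\tau)+o(t)=t\Big[P_*(\alpha)-P_*\Big(\frac\alpha{1-\theta}\Big)\Big]+o_P(t).$$

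Divide by $\theta t$, and let $\theta\to0$ from either side. This yields $\Gamma\bar n_t/t\to-\alpha P_*'(\alpha)$. Multiplying by $\log M/\Gamma\to\alpha$ proves (c). The limit equals $I(\xi_*)>0$. ∎

### 6.3 Proof of Lemma 2

Consider one expert, with $d\times n$ frequency matrix $\mathbf V$, Gram matrix $\mathbf G:=\mathbf V^\top\mathbf V$, and limit parameter $\gamma$. W.h.p., $\|\mathbf V\|=O(1)$ and $\max_i|G_{ii}-\gamma|=o(1)$. Moreover, all $\boldsymbol\beta^\top\mathbf v_i$, and all inner products of distinct frequencies within or across experts, are $O(\sqrt{\log d/d})$ w.h.p.

Rescale the features to

$$\varsigma_i:=e^{G_{ii}/2}\sin(\mathbf v_i^\top\mathbf x),\qquad \chi_i:=e^{G_{ii}/2}\cos(\mathbf v_i^\top\mathbf x).$$

The two families are orthogonal by parity. Their Gram matrices are $\sinh\mathbf G$ and $\cosh\mathbf G$, where functions and powers act entrywise. Bounding the row sums of the off-diagonal remainders gives, in operator norm,

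$$\sinh\mathbf G=\mathbf G+(\sinh\gamma-\gamma)\mathbf I+o_P(1),$$

$$\cosh\mathbf G=\mathbf 1\mathbf 1^\top+\tfrac12\mathbf G^{\circ2}+\big(\cosh\gamma-1-\tfrac12\gamma^2\big)\mathbf I+o_P(1).$$

Both smallest eigenvalues are therefore bounded away from zero w.h.p.

Write $h(u)=h_0+h_1u+\tilde h(u)$, where $\tilde h$ is orthogonal to $1$ and $u$, and project each part.

- *The remainder.* Since $|e^{{\rm i}x}-1-{\rm i}x|\le x^2/2$, the correlations of $\tilde h(u)$ with $\varsigma_i$ and $\chi_i$ are $O((\boldsymbol\beta^\top\mathbf v_i)^2)$. Its projection has squared norm $O_P(n\log^2d/d^2)=o_P(1)$.
- *The constant.* It is reproduced in the limit, because $\mathbb E(1-n^{-1}\sum_i\chi_i)^2=n^{-2}\sum_{i,k}(\cosh G_{ik}-1)=o_P(1)$.
- *The linear part.* The projection of $u$ is $Q:=\sum_ic_i\varsigma_i$, where $\mathbf c:=(\sinh\mathbf G)^{-1}\mathbf V^\top\boldsymbol\beta$.

Hence $f^m-h_0-h_1Q^m$ tends to zero in $L^2$, in probability over the frequencies.

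Let $\mathbf A:=\mathbf V(\sinh\mathbf G)^{-1}\mathbf V^\top$. Then $\mathbb EQ=0$ and $\mathbb EQ^2=\mathbb E[Qu]=\boldsymbol\beta^\top\mathbf A\boldsymbol\beta$. By rotational invariance, $\boldsymbol\beta$ may be taken uniform on the sphere and independent of the frequencies. It follows that $\|\mathbf c\|=O_P(1)$, that $\max_i|c_i|=o_P(1)$, and that

$$\boldsymbol\beta^\top\mathbf A\boldsymbol\beta=d^{-1}{\rm tr}\Big[\mathbf G\big(\mathbf G+(\sinh\gamma-\gamma)\mathbf I\big)^{-1}\Big]+o_P(1).$$

By the Marchenko–Pastur theorem [24], this converges to the solution in $(0,\min\{1,\psi\})$ of

$$\rho=\frac{\psi\gamma(1-\rho)}{\sinh\gamma-\gamma+\gamma(1-\rho)},$$

which is (4).

For $m\ne m'$, the same row-sum bound gives $\sinh(\mathbf V_m^\top\mathbf V_{m'})=\mathbf V_m^\top\mathbf V_{m'}+o_P(1)$. Hence

$$\mathbb E[Q^mQ^{m'}]=(\mathbf A_m\boldsymbol\beta)^\top(\mathbf A_{m'}\boldsymbol\beta)+o_P(1).$$

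Given $\boldsymbol\beta$, the components of these two vectors orthogonal to $\boldsymbol\beta$ are independent and bounded. Their laws are invariant under rotations fixing $\boldsymbol\beta$, so their inner product is $o_P(1)$. Thus $\mathbb E[Q^mQ^{m'}]\to\rho_{j(m)}\rho_{j(m')}$, and all second moments have the claimed limits.

It remains to prove joint normality. The second-order Poincaré inequality [25, Thm. 2.2] applies to a smooth function $W$ of a standard Gaussian vector. It bounds the total variation distance from $W$ to the normal law with the same mean and variance by

$$2\sqrt5\,\big(\mathbb E\|\nabla W\|^4\big)^{1/4}\big(\mathbb E\|\nabla^2W\|_{\rm op}^4\big)^{1/4}\big/\,{\rm Var}(W).$$

Uniformly in $\mathbf x$, w.h.p.,

$$\|\nabla Q\|\le C\|\mathbf V\|\|\mathbf c\|=O_P(1),\qquad \|\nabla^2Q\|_{\rm op}\le C\|\mathbf V\|^2\max_i|c_i|=o_P(1).$$

The limiting covariance of $(u,Q^1,\dots,Q^M)$ is nonsingular. So every fixed nontrivial linear combination is asymptotically normal, and the Cramér–Wold device completes the proof. ∎

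### 6.4 Proof of Theorem 2

*Step 1: $T\to\infty$.* Fix $d$, $M$, $\varepsilon$ and the frequencies. Almost surely, each expert's features are linearly independent in $L^2$. Its posterior mean is a ridge estimate. By the law of the iterated logarithm, this estimate is within $O(t^{-1/3})$ of the coefficient vector of $f^m$. Its posterior covariance is $O(1/t)$. Since $y$ has all moments, $|y_t|=O(t^{1/10})$ almost surely. Therefore, almost surely,

$$\hat y_t^m-f^m(\mathbf x_t)\to0,\qquad l_t^m-\bar l^{\,m}_t\to0,\qquad\text{where }\ \bar l^{\,m}_t:=-\log\mathcal N\big(y_t;f^m(\mathbf x_t),\sigma_n^2\big).$$

The vectors $(\bar l^{\,m}_t)_m$ are i.i.d. over $t$.

Measure distances between weight vectors by Hilbert's projective metric,

$$\max_m\log(w^m/\tilde w^m)-\min_m\log(w^m/\tilde w^m).$$

The correction step in (1) is an isometry, and perturbing the losses by at most $\delta$ moves its output by at most $2\delta$. The prediction step is multiplication by a positive matrix. By Birkhoff's theorem [26], it has bounded image and contracts by a factor below one that depends only on $M$ and $\varepsilon$.

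The filter driven by $\bar l$ consequently has a stationary version $\bar w_{t|t-1}$. This version is a fixed function of the past losses, and that function is a uniform limit of continuous functions of finitely many of them. The actual weights satisfy $w_{t|t-1}-\bar w_{t|t-1}\to0$ almost surely.

By the ergodic theorem, the empirical distribution of the weights converges to their stationary law. The two averages in (6) converge to

$$-\mathbb E\log\sum_m\bar w^me^{-\bar l^m}\qquad\text{and}\qquad\mathbb E\Big(y-\sum_m\bar w^mf^m(\mathbf x)\Big)^2,\tag{21}$$

where $\bar w$ is independent of $(\mathbf x,y)$.

*Step 2: $d\to\infty$.* By the uniform approximation just noted, the stationary law depends continuously on the law of the loss vector, under weak convergence. The integrands in (21) are continuous and grow at most quadratically in $(y,f^1,\dots,f^M)$. Lemma 2 therefore shows that the stationary law and both quantities in (21) converge to those of the conditionally independent model of Sec. 4.

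*Step 3: $M\to\infty$.* Apply Theorem 1 to that model, started from its stationary weights. Part (b) gives the limiting loss, and part (a) gives the limiting law of the weights. Predicted and corrected weights differ in total by at most $2q\to0$.

Let $W_j$ be the total weight of group $j$. Since the $g^m$ are independent, the MSE equals

$$\mathbb E\Big(\sum_jW_j(y-\bar f_j)\Big)^2+\mathbb E\sum_ms_{j(m)}^2(\bar w^m)^2 .$$

By part (a), $W_*\to1$ in probability and $\mathbb E\sum_m(\bar w^m)^2\to1-\alpha$. This proves (6).

*Step 4: IE-GP.* The energy $\mathbb E(f^m)^2$ is a ratio of real-analytic functions of the frequencies. It is positive for some frequencies because $h_1\ne0$. It tends to zero when generic frequencies are scaled to infinity, by the Riemann–Lebesgue lemma. It is thus nonconstant, so its level sets have measure zero, and independently drawn experts almost surely have distinct MSEs.

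By the law of large numbers, the IE-GP weights converge to the expert with the smallest MSE. Its loss and MSE tend to $\min_jP_j(0)$ and $\min_j(R_j+s_j^2)$ by Lemma 2. ∎
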